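# The Limits of the Market-Share Transformation in Joint Inventory and Pricing Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Xue (2007) make multi-product inventory and pricing control tractable by observing that logit revenue is concave in market shares. This paper asks which other random utility models have that property. We keep a common price coefficient and take the taste shocks of all options, including no purchase, to be i.i.d. with a finite mean and a von Mises tail index γ < 1. We prove that revenue can be concave for every number of products only in two cases: the hazard rate stays bounded away from zero and infinity in the upper tail, or the shocks are bounded above with −1 ≤ γ ≤ −1/2. In particular, probit revenue is not concave once the assortment is large enough, although our proof gives no bound on that size. The argument rests on a three-product counterexample for extreme value shocks with unequal scales.

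We also show how sharp the condition is. Among the unbounded tails in this class whose hazard rate has a limit, those with a positive finite limit are exactly the tails of distributions that give concave revenue for all assortment sizes. Both endpoints γ = −1 and γ = −1/2 are attained, and the values between them remain open. Finally, whenever concavity fails, the not-to-order-list policy fails in some one-period inventory problem.

**Keywords:** Inventory; Pricing; Consumer Choice; Market Share; Probit; Heteroscedastic Logit; Extreme Value Theory.

## 1 Introduction

A retailer who sells substitutable products can use prices to steer demand toward items in surplus. Planning these prices together with replenishment is difficult, because revenue is seldom concave in prices. Song and Xue (2007) remove the difficulty by making market shares the decisions. They assume that revenue is concave in the shares, and verify this for the multinomial logit (MNL) model and two others. They then show that the optimal policy is described by a not-to-order list, together with order-up-to levels and target shares that depend on the stock of the listed products.

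How far does this approach reach? The MNL model comes from i.i.d. Gumbel taste shocks, a distribution usually adopted for convenience. One might expect i.i.d. normal shocks, which give the probit model, to yield the same concavity with a harder proof. We show that they do not. What matters about the Gumbel distribution is its exponential upper tail.

In Section 3, we restate concavity in a form that survives limits of distributions. In Section 4, we construct a three-product counterexample with extreme value shocks of unequal scales (Theorem 1). We then embed it in i.i.d. models and obtain the necessary condition on the tail (Theorem 2).

Section 5 examines sharpness. We prove concavity, for any number of products, for a nonparametric class of shocks around the Gumbel distribution (Theorem 3). The class contains the heteroscedastic logit model with scale ratios up to 5/4. We also prove concavity for the extreme value distributions at both ends of the exceptional interval (Theorem 4).

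Section 6 shows that concavity is necessary for the policy structure to hold for all costs and inventories (Theorem 5). Section 7 concludes. The proofs are collected in the Appendix.

## 2 Related Literature

Hanson and Martin (1996) showed that logit profit is not concave in prices. Concavity in market shares is due to Song and Xue (2007) and Dong et al. (2009). Li and Huh (2011) extended it to the nested logit model. Zhang et al. (2018) covered generalized extreme value choice models with a common price coefficient. These models allow dependence, but every shock remains Gumbel with the same scale.

Share-based formulations have also been developed for attraction models (Keller et al. 2014), the exponomial model (Alptekinoğlu and Semple 2016) and the marginal distribution model (Yan et al. 2022). These analyses rely on explicit expressions for shares or prices. Our Theorem 3 needs none.

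On the negative side, concavity is known to fail for mixtures of logit segments (Li et al. 2019); see Zhu et al. (2026) for recent work on such mixtures. Our counterexamples have one segment and independent shocks, and the main ones have log-concave densities. We know of no earlier result that decides concavity, under a common price coefficient, for the i.i.d. probit model or for the heteroscedastic logit model of Bhat (1995).

Several of our tools come from elsewhere. The conjugate description of random utility is standard (Hofbauer and Sandholm 2002), as is the inversion argument in Lemma 1 (see Berry et al. 2013). Armstrong and Vickers (2018) study consumer surplus as a function of quantities. Yellott (1977) used replication of alternatives to characterize the Gumbel distribution, and Gabaix et al. (2016) applied extreme value theory to markups in large markets. Wang (2022) studies logit choice with a deterministic option, a device that also appears in our construction.

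## 3 Demand Model and Preliminaries

### 3.1 Random Utility Demand

There are $J$ products and a no-purchase option, indexed by 0. Product $j$ has average value $\Theta_j$ and price $p_j$. Put $v_j=\Theta_j-p_j$ and $v_0=0$. A customer picks the option with the largest $v_i+X_i$. We call the integrable vector $X=(X_0,\dots,X_J)$ of taste shocks the *model*.

A model is *regular* if $(X_j-X_0)_{j=1}^J$ has a density that is positive on an open convex set and zero elsewhere. This holds if the shocks are independent and each has a density that is positive exactly on an open interval. It still holds if one such shock is replaced by a constant.

Let $\Delta=\{q\in\mathbb R^J: q_j>0,\ \sum_j q_j<1\}$, and write $q_0=1-\sum_jq_j$. Define
$$
g(v)=E\max_i\,(v_i+X_i),\qquad W(q)=\inf_v\,\{g(v)-q\cdot v\}.
$$
The *welfare function* $W$ is finite and concave on $\Delta$.

**Lemma 1.** *In a regular model, each $q\in\Delta$ is the market-share vector of exactly one $v=v(q)$. Moreover, $W$ is continuously differentiable and $\nabla W(q)=-v(q)$.*

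The *revenue rate* is $r(q)=q\cdot(\Theta-v(q))$, and the *consumer surplus* is $\psi(q)=g(v(q))$. Thus
$$
r(q)=\Theta\cdot q+W(q)-\psi(q). \tag{1}
$$
Concavity of $r$ always refers to $\Delta$ unless another set is named. It does not depend on $\Theta$. Requiring nonnegative prices would not remove our counterexamples, since any closed segment in $\Delta$ has positive prices when $\Theta$ is large.

### 3.2 Concavity without Derivatives

The following properties make sense for any model, regular or not.

- **Property R:** $W(q)-W(tq)$ is concave in $q$ for every $t\in(0,1)$.
- **Property S:** $W(tq)/t-W(q)$ is convex in $q$ for every $t\in(0,1)$.

**Lemma 2.**

*(a) In a regular model, Property R holds if and only if $r$ is concave. Property S holds if and only if $\psi$ is convex.*

*(b) Each property is preserved by adding constants to the shocks, by multiplying all shocks by one positive number, and by $L^1$ limits.*

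*(c) Property R is preserved when a product is deleted.*

*(d) Partition the options of a regular i.i.d. model into groups. Replace each group by one option whose shock is the group maximum, with the group containing 0 as the new no-purchase option. If the new model is regular, it inherits Property R.*

### 3.3 Extreme Value Shocks

For $\gamma<1$, let $\mathrm{EV}(\gamma)$ be the distribution with c.d.f. $e^{-z(x)}$, where $z(x)=(1+\gamma x)^{-1/\gamma}$ on $\{1+\gamma x>0\}$. For $\gamma=0$, read $z(x)=e^{-x}$.

The case $\gamma=0$ is the Gumbel distribution. Up to location, $\gamma=-1$ is the negative of an exponential variable, which gives the exponomial model. Likewise, $\gamma=-1/2$ is the negative of a Rayleigh variable.

For general shocks we use the classical von Mises condition.

**Assumption 1.** *The c.d.f. $F$ has a finite mean. Its density $f$ is positive and continuous on an open interval with upper end $\bar x\le\infty$, and zero elsewhere. The hazard rate $\lambda=f/(1-F)$ is continuously differentiable near $\bar x$, and $(1/\lambda)'(x)\to\gamma\in(-\infty,1)$ as $x\uparrow\bar x$.*

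The distribution $\mathrm{EV}(\gamma)$ satisfies this assumption with index $\gamma$. We use one result from extreme value theory.

**Fact 1.** *Under Assumption 1, let $M_n$ be the maximum of $n$ independent draws from $F$. Define $b_n$ by $1-F(b_n)=1/n$, and let $\sigma_n=1/\lambda(b_n)$. Then $(M_n-b_n)/\sigma_n$ converges in distribution to $\mathrm{EV}(\gamma)$, and its first absolute moment converges to that of the limit.*

See de Haan and Ferreira (2006, Section 1.1) for the first statement and Pickands (1968) for the second. Together they give $L^1$ convergence under the quantile coupling.

## 4 Failure of Concavity

### 4.1 Three Products with Unequal Scales

By (1), revenue can be concave even if $\psi$ is not convex, because the curvature of $W$ may compensate. One extra product can remove that compensation.

Suppose this product has a very dispersed shock and holds a share $s$ close to one. The other options then contribute welfare only on the remaining fraction $1-s$ of the market. Yet the price of the extra product must be cut by the full surplus that they offer. The next lemma makes this precise.

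**Lemma 3.** *Let $B$ be integrable, atomless and independent of the model $X$. If the enlarged model $(X_0,\dots,X_J,B/\epsilon)$ has Property R for all $\epsilon>0$, then $X$ has Property S.*

It therefore suffices to find a model whose consumer surplus is not convex.

**Theorem 1.** *Let $\gamma<-1$ or $-1/2<\gamma<1$, and let $Z_0,\dots,Z_3$ be i.i.d. $\mathrm{EV}(\gamma)$. There are positive scales $s_0,\dots,s_3$ for which revenue in the model $(s_0Z_0,\dots,s_3Z_3)$ is not concave. In particular, heteroscedastic logit revenue can fail to be concave with three products.*

For $\gamma>-1/2$, the construction takes $s_2\ll s_1\ll s_0\ll s_3$. In the Gumbel case, the surplus term then behaves like the variance of the better of products 1 and 2. That variance is not convex in the split of sales between them.

### 4.2 Identically Distributed Shocks

Unequal scales arise inside an i.i.d. model. A group of $n$ options with equal net values acts as one option of scale $\sigma_n$. If $\log\sigma_n$ is unbounded, groups of different sizes can approximate any ratios of scales. This yields our main result.

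**Theorem 2.** *Let $X_0,X_1,\dots$ be i.i.d. with a distribution satisfying Assumption 1. Suppose that neither of the following holds:*

*(i) $0<\liminf_{x\uparrow\bar x}\lambda(x)\le\limsup_{x\uparrow\bar x}\lambda(x)<\infty$;*

*(ii) $-1\le\gamma\le-1/2$.*

*Then there is a $J_0$ such that revenue is not concave for any $J\ge J_0$.*

Condition (i) forces $\bar x=\infty$ and $\gamma=0$, while (ii) forces $\bar x<\infty$.

**Corollary 1.** *For i.i.d. shocks from any of the following distributions, revenue is not concave for all sufficiently large $J$.*

| Distribution | $\gamma$ | Limit of $\lambda$ |
|---|---|---|
| Normal (probit) | $0$ | $\infty$ |
| Negative of a Gumbel variable | $0$ | $\infty$ |
| Lognormal | $0$ | $0$ |
| Student $t$ with $\nu>1$ degrees of freedom | $1/\nu$ | $0$ |
| $\mathrm{EV}(\gamma)$, $-1/2<\gamma<0$ | $\gamma$ | $\infty$ |
| $\mathrm{EV}(\gamma)$, $0<\gamma<1$ | $\gamma$ | $0$ |

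The last two rows show that the MNL model is isolated within the extreme value family. Every small change of shape destroys concavity for large assortments.

## 5 Sharpness of the Tail Condition

### 5.1 Exponential Tails

Let $\rho_i=f_i/F_i$ be the reversed hazard rate of $X_i$. A shock is Gumbel exactly when $-\rho_i'/\rho_i$ is a positive constant on $\mathbb R$. Concavity survives when this quantity varies within a band whose width does not depend on $J$.

**Theorem 3.** *Let $X_0,\dots,X_J$ be independent, with reversed hazard rates that are positive and continuously differentiable on $\mathbb R$. Suppose that, for some $a>0$,*
$$
a\le-\rho_i'(x)/\rho_i(x)\le\tfrac54\,a\qquad\text{for all } i \text{ and } x.
$$
*Then revenue is strictly concave.*

Consider the heteroscedastic logit model, and let $K^*$ be the supremum of all $K$ such that scale ratios of at most $K$ guarantee concavity for every $J$. Theorems 1 and 3 give $5/4\le K^*<\infty$.

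Call the tail of $F$ *admissible* if some distribution satisfying Assumption 1 agrees with $F$ on a half-line $[x_0,\infty)$ and gives concave revenue in the i.i.d. model for every $J$.

**Corollary 2.** *Let $F$ satisfy Assumption 1 with $\bar x=\infty$, and suppose $\lambda(x)\to\lambda_\infty\in[0,\infty]$. The tail of $F$ is admissible if and only if $0<\lambda_\infty<\infty$.*

Thus, in this class, no stronger necessary condition on the tail alone is possible.

An admissible tail does not by itself guarantee concavity. To see this, freeze the normal hazard rate beyond a point $x_0$. The resulting shocks converge in $L^1$ to normal ones as $x_0\to\infty$. By Lemma 2(b) and Corollary 1, concavity with $J_0$ products fails for large $x_0$.

### 5.2 Bounded Tails

The interval in condition (ii) cannot be shortened at either end.

**Theorem 4.** *Let $\gamma=-1$ or $\gamma=-1/2$, and let $Z_0,\dots,Z_J$ be i.i.d. $\mathrm{EV}(\gamma)$. For every $J$ and all positive scales $s_i$, revenue in the model $(s_iZ_i)_{i=0}^J$ is concave.*

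The case $\gamma=-1$ is the exponomial model of Alptekinoğlu and Semple (2016, 2021), and we include a short proof only for completeness. The new case is $\gamma=-1/2$. It shows that the threshold $-1/2$ in Theorems 1 and 2 is exact.

## 6 Joint Inventory and Pricing Decisions

Concavity is a sufficient condition in Song and Xue's analysis, so their policy might conceivably survive without it. We show that it does not.

Take one period of their model, with deterministic demand $q$ and no discounting. The initial inventory is $x$, the order-up-to vector is $y$, and the purchase costs are $c$. Ending inventory is settled at the purchase cost, and all unit holding and backlog costs equal $h$. Up to a constant, the problem is to maximize
$$
G(y,q)=r(q)-c\cdot q-h\sum_j|y_j-q_j|\qquad\text{over } y\ge x,\ q\in Q. \tag{2}
$$

Call a set $L$ of products a *not-to-order list* at $x$ if some optimal decision has $y_L=x_L$ and maximizes $G$ over all $(y,q)\in\mathbb R^J\times Q$ with $y_L=x_L$. Theorem 2 of Song and Xue states that such a list exists when $r$ is concave on a compact convex set $Q$. Here is the converse.

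**Theorem 5.** *Let the model be regular, and let $Q\subset\Delta$ be a compact convex set on which $r$ is not concave. There are $c$, $h>0$ and $x\ge0$ such that:*

*(a) no not-to-order list exists at $x$;*

*(b) after one coordinate of $x$ is lowered to zero, problem (2) has a local maximum that is not global.*

Adding one large constant to every $\Theta_j$ and $c_j$ leaves (2) unchanged and makes all prices and costs positive. Part (b) implies that no other continuous one-to-one change of variables, with continuous inverse, turns the problem into a concave program. Both conclusions apply to the counterexamples of Section 4.

## 7 Concluding Remarks

Under a standard regularity condition, i.i.d. shocks that are unbounded above support the market-share transformation for all assortment sizes only if their upper tail is of exponential order. The probit model fails this test, and the not-to-order-list policy fails with it. The transformation does extend to a nonparametric class around the logit model.

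Three questions remain open. First, our counterexamples come from limits and give no numerical value of $J_0$. For normal shocks $\sigma_n\sim(2\log n)^{-1/2}$, so the construction needs very large assortments, and it does not decide concavity for small ones. Second, we do not know the value of $K^*$. Third, we have not determined whether $\mathrm{EV}(\gamma)$ shocks give concave revenue for $-1<\gamma<-1/2$.

## Appendix

In statements about concavity we set $\Theta=0$, without loss of generality.

### Proof of Lemma 1

Ties have probability zero, so the convex function $g$ is differentiable and its gradient is the share vector. Since $g(v)\ge\max_i(v_i+EX_i)$, the function $g(v)-q\cdot v$ is coercive for $q\in\Delta$. Its minimizers are exactly the vectors with shares $q$.

Suppose $v\ne v'$ are two minimizers. Let $I$ be the set of options maximizing $v_i'-v_i$, a nonempty proper subset of $\{0,\dots,J\}$. Put
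$$
\delta(v)=\max_{i\in I}(v_i+X_i)-\max_{i\notin I}(v_i+X_i).
$$
Then $\delta(v')\ge\delta(v)+\kappa$ for a constant $\kappa>0$. The variable $\delta(v)$ is a continuous function of the shock differences. Because all shares are positive, it takes both signs on the open convex set where their density is positive. Hence $P(-\kappa<\delta(v)<0)>0$, and $I$ has a larger total share under $v'$ than under $v$. This is a contradiction.

The convex function $-W$ thus has the unique subgradient $v(q)$ at every $q\in\Delta$. It is therefore continuously differentiable. ∎

### Proof of Lemma 2

(a) By Lemma 1, $r=q\cdot\nabla W$ and $\psi=W-q\cdot\nabla W$. Hence
$$
W(q)-W(tq)=\int_t^1 r(\tau q)\,\frac{d\tau}{\tau},\qquad
\frac{W(tq)}t-W(q)=\int_t^1\psi(\tau q)\,\frac{d\tau}{\tau^2}.
$$
So concavity of $r$ gives Property R, and convexity of $\psi$ gives Property S. For the converses, divide by $1-t$ and let $t\uparrow1$.

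(b) Adding constants changes $W$ by an affine function, and a common scaling multiplies $W$ by the same number. For two models on one probability space, $|W-\tilde W|\le\sup|g-\tilde g|\le\sum_iE|X_i-\tilde X_i|$.

(c) Let $g^+$ and $W^+$ refer to the model that includes the extra product, with shock $B$, net value $v'$ and share $s$. From $g^+(v,v')\ge s(v'+EB)+(1-s)g(v)$ we get
$$
sEB+(1-s)W\!\Big(\frac q{1-s}\Big)\le W^+(q,s)\le g^+(v,v')-q\cdot v-sv'.
$$
Let $s\downarrow0$. On the right, then let $v'\to-\infty$ and take the infimum over $v$. This shows that $W^+(q,s)\to W(q)$. So $W(q)-W(tq)$ is a limit of the concave functions $W^+(q,s)-W^+(tq,ts)$.

(d) Let the group sizes be $n_k$. Take a share vector $q'$ of the new model, with net values $v'$ and $v'_0=0$. In the original model, give each member of group $k$ the net value $v_k'$. By symmetry its share is $q_k'/n_k$, which is affine in $q'$. Both models earn $-\sum_kq_k'v_k'$. The new revenue function is therefore the old one composed with an affine map. Now apply (a). ∎

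### Proof of Lemma 3

Let $g_\epsilon$ and $W_\epsilon$ refer to the enlarged model. Fix $s\in(0,1)$, choose $b$ with $P(B>b)=s$, and put $C_s=E[B\mathbf 1\{B>b\}]$. We claim that
$$
W_\epsilon((1-s)q,s)-C_s/\epsilon\longrightarrow(1-s)W(q)\qquad(\epsilon\downarrow0). \tag{3}
$$
Choosing the extra product exactly when $B>b$ gives
$$
g_\epsilon(v,v')\ge sv'+C_s/\epsilon+(1-s)g(v).
$$
So the left side of (3) is at least the right side.

For the opposite bound, take $v'=-b/\epsilon$ and any $v$. With $M=\max_{i\le J}(v_i+X_i)$, the left side is at most
$$
E\big[\max\{(B-b)/\epsilon,\,M\}-(B-b)^+/\epsilon\big]-(1-s)\,q\cdot v .
$$
The integrand is bounded by $|M|$ in absolute value and tends to $M\mathbf 1\{B<b\}$ almost surely. The bound therefore tends to $(1-s)(g(v)-q\cdot v)$. Taking the infimum over $v$ proves (3).

Now fix $0<\tau<t<1$ and let $s=(t-\tau)/(t(1-\tau))$. Then $0<s<1$ and $t(1-s)=\tau(1-ts)$. By Property R,
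$$
W_\epsilon((1-s)q,\,s)-W_\epsilon((1-ts)\tau q,\,ts)
$$
is concave in $q$. Apply (3) to both terms and divide by $1-s$. It follows that $W(q)-(t/\tau)W(\tau q)$ is concave. Letting $t\uparrow1$ gives Property S. ∎

### Proof of Theorem 1

Let $F$ and $f$ be the c.d.f. and density of $\mathrm{EV}(\gamma)$. In terms of $z=z(x)$,
$$
z'=-z^{1+\gamma},\qquad f=z^{1+\gamma}e^{-z},\qquad f'=z^{1+2\gamma}(z-1-\gamma)e^{-z}. \tag{4}
$$
Suppose that revenue is concave for all positive scales.

*Case 1: $\gamma<-1$.* Delete product 3, apply Lemma 3 to product 2, and let $s_1\downarrow0$. By Lemma 2, the regular model $(Z_0,0)$ has convex $\psi$. In this model $q=F(v)$ and $d\psi/dv=q$, so
$$
\psi'(q)=F(v)/f(v)=(-\log q)^{-1-\gamma}.
$$
This is strictly decreasing in $q$, a contradiction.

*Case 2: $-1/2<\gamma<1$.* Apply Lemma 3 to product 3 and let $s_2\downarrow0$. For every $\epsilon>0$, the regular model $(Z_0/\epsilon,Z_1,0)$ then has convex $\psi$.

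Write $v_1=b/\epsilon$ and $v_2=b/\epsilon+x$, where $x$ ranges over a compact interval inside the open support of $F$. Put $y=b+\epsilon x$ and $Y=y+\epsilon(Z_1-x)^+$. The shares satisfy
$$
q_1+q_2=EF(Y),\qquad q_2=F(x)F(y).
$$
Choose $b=b(x)$ so that $q_1+q_2=F(0)=e^{-1}$. The shares then move along a line segment as $x$ varies.

By (4), $f$ is bounded and Lipschitz on $\mathbb R$. Also $EF(Y)=F(b)+O(\epsilon)$, so $b\to0$ uniformly in $x$ as $\epsilon\downarrow0$. The implicit function theorem gives
$$
b'(x)=-\epsilon\,\frac{F(x)f(y)}{Ef(Y)}.
$$
Consequently $dq_2/dx\to e^{-1}f(x)>0$, uniformly in $x$. Since $\nabla g=q$,
$$
\frac{d\psi}{dx}=(q_1+q_2)\frac{b'}\epsilon+q_2
=\frac{F(x)}{Ef(Y)}\,E\big[F(y)\{f(Y)-f(y)\}-f(y)\{F(Y)-F(y)\}\big].
$$
Divide by $\epsilon$ and use dominated convergence. Because $f(0)=e^{-1}$ and $F(0)f'(0)-f(0)^2=-(1+\gamma)e^{-2}$, we obtain
$$
\frac1\epsilon\frac{d\psi}{dq_2}\longrightarrow-(1+\gamma)N(x),\qquad N(x)=\frac{F(x)}{f(x)}\,E(Z_1-x)^+ .
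$$
Convexity of $\psi$ forces $N$ to be nonincreasing on the interval, and hence on the whole open support. But (4) gives
$$
N=z^{-1-\gamma}\int_0^z(1-e^{-u})\,u^{-1-\gamma}\,du .
$$
As $x$ decreases to the lower end of the support, $z\to\infty$ and the integral is $O(\log z+z^{-\gamma})$. Since $\gamma>-1/2$, we get $N\to0$. A positive nonincreasing function cannot do this. ∎

### Proof of Theorem 2

Suppose revenue is concave for infinitely many $J$. By Lemma 2(c), it is concave for all $J$. Since (ii) fails, Theorem 1 supplies scales $s_0,\dots,s_3$ for which $(s_kZ_k)_{k=0}^3$ lacks Property R.

Define $b_n$ and $\sigma_n$ as in Fact 1, allowing real $n$. Differentiation gives, for large $n$,
$$
\frac{d\log\sigma_n}{d\log n}=(1/\lambda)'(b_n)\longrightarrow\gamma .
$$
So the oscillation of $\log\sigma_n$ between consecutive integers tends to zero. Since (i) fails, $\log\sigma_n$ is unbounded along the integers. Therefore the set $\{\log\sigma_n:n\ge N,\ n\text{ an integer}\}$ comes within $\delta_N$ of every point of some half-line, where $\delta_N\to0$.

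We can thus choose integers $n_0,\dots,n_3\ge N$ and a number $c_N>0$ with
$$
|\log(\sigma_{n_k}/c_N)-\log s_k|\le\delta_N,\qquad k=0,\dots,3 .
$$
Take the i.i.d. model with $n_0+\dots+n_3$ options and split it into groups of these sizes, with option 0 in group 0. Let $M^{(k)}$ be the group maxima. They are independent and form a regular model.

By Lemma 2(d) and (b), the model $((M^{(k)}-b_{n_k})/c_N)_{k=0}^3$ has Property R. By Fact 1, it converges in $L^1$ to $(s_kZ_k)_{k=0}^3$ under the coordinatewise quantile coupling. The limit then has Property R, a contradiction. ∎

### A Second-Order Criterion

Regard $g$ now as a function of all of $v_0,\dots,v_J$. Let $H$ be its Hessian, and write $H[\xi]=\xi^\top H\xi$. The rows of $H$ sum to zero.

**Lemma 4.** *Suppose the model is regular, $g$ is $C^3$, and $H[\xi]>0$ for every nonconstant vector $\xi$. At each $v$, let $w$ be the unique vector with*
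$$
w_0=0,\qquad (Hw)_i=q_i-\mathbf 1\{i=0\},\quad i=0,\dots,J. \tag{5}
$$
*Let $\partial_w$ denote the derivative with respect to $v$ in direction $w$. If $\partial_wH[\xi]<2H[\xi]$ for all $v$ and all nonconstant $\xi$, then revenue is strictly concave.*

*Proof.* Move $q$ along a line at constant nonzero speed, keeping $v_0=0$, and put $\xi=\dot v$. Then $\dot q=H\xi$ and $H\ddot v=-\nabla^3g[\xi,\xi,\cdot]$. Since $r=-q\cdot v$ and $\ddot v_0=0$,
$$
\ddot r=-2H[\xi]-q\cdot\ddot v=-2H[\xi]-w^\top H\ddot v=-2H[\xi]+\partial_wH[\xi].\qquad∎
$$

### Proof of Theorem 3

Rescale so that $a=1$, and put $a_i=-\rho_i'/\rho_i\in[1,5/4]$. Let $\Lambda_i(x)=-\log F_i(x)=\int_x^\infty\rho_i$. The bounds on $a_i$ give $\Lambda_i\le\rho_i\le\frac54\Lambda_i$.

*Step 1: Derivatives of $g$.* For $u>0$, let $t(u)$ solve $\sum_i\Lambda_i(t-v_i)=u$. The maximal utility is distributed as $t(U)$, where $U$ is a standard exponential variable. Evaluate $\Lambda_i$, $\rho_i$ and $a_i$ at $t(u)-v_i$, and put
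$$
R=\sum_i\rho_i,\qquad \pi_i=\rho_i/R,\qquad \bar\xi=\sum_i\pi_i\xi_i .
$$
Bars over other vectors have the same meaning. Note that $u\le R\le\frac54u$.

Implicit differentiation gives $\partial t/\partial v_i=\pi_i=d\Lambda_i/du$. Integration by parts then yields $q_i=E\pi_i=E\Lambda_i$. At fixed $u$,
$$
\partial_\xi\Lambda_i=\rho_i(\xi_i-\bar\xi),\qquad \partial_w\rho_i=a_i\rho_i(w_i-\bar w).
$$
Hence
$$
(H\xi)_i=E\rho_i(\xi_i-\bar\xi),\qquad
H[\xi]=E\sum_i\rho_i(\xi_i-\bar\xi)^2=\sum_{i<j}(\xi_i-\xi_j)^2E[\rho_i\pi_j],
$$
$$
\partial_wH[\xi]=E\sum_ia_i\rho_i(w_i-\bar w)(\xi_i-\bar\xi)^2 .
$$
The derivative of $\bar\xi$ drops out because $\sum_i\rho_i(\xi_i-\bar\xi)=0$. These integrands are $O(U)$, uniformly in $v$. This justifies the differentiation and shows that $g$ is $C^3$.

*Step 2: A maximum principle.* Let $w$ satisfy (5), and let $k$ maximize $w_i$. Put
$$
D=w_k-\bar w=\sum_l(w_k-w_l)\pi_l\ge0 .
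$$
Then $E[\rho_kD]=(Hw)_k\le q_k=E\Lambda_k\le E\rho_k$. Since $a_i(w_i-\bar w)\le\frac54D$,
$$
\partial_wH[\xi]\le\tfrac54\sum_{i<j}(\xi_i-\xi_j)^2E[\rho_i\pi_jD]. \tag{6}
$$

*Step 3: Comparing averages.* We show that, for all $i,j,l$,
$$
\frac{E[\rho_i\pi_j\pi_l]}{E[\rho_i\pi_j]}\le e^{13/32}\,\frac{E[\rho_k\pi_l]}{E\rho_k}. \tag{7}
$$
Let $A=\rho_i\pi_j/\rho_k$ and $B=\pi_l$. The elasticity of $\rho_i$ with respect to $u$ is $a_iu/R$, and that of $\pi_i$ is $(a_i-\bar a)u/R$. So $\log A$ and $\log B$ are Lipschitz functions of $\log u$, with constants $1/2$ and $1/4$.

For $s,\tau\in[0,1]$, let $E_{s,\tau}$ denote expectation under the density proportional to $\rho_kA^sB^\tau e^{-u}$. The elasticity of $\rho_kA^sB^\tau$ is
$$
\theta(u)=\frac uR\big[(1-s)a_k+sa_i+s(a_j-\bar a)+\tau(a_l-\bar a)\big]\in\Big[\frac25,\frac74\Big].
$$
Integration by parts gives $E_{s,\tau}U=1+E_{s,\tau}\theta\le11/4$. It also gives $E_{s,\tau}[\theta/U]=1$, so $E_{s,\tau}[1/U]\le5/2$. From $\log^2u\le u+1/u-2$ we get $E_{s,\tau}\log^2U\le13/4$. By the Cauchy–Schwarz inequality,
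$$
\frac{\partial^2}{\partial s\,\partial\tau}\log E[\rho_kA^sB^\tau]=\mathrm{Cov}_{s,\tau}(\log A,\log B)\le\frac12\cdot\frac14\cdot\frac{13}4=\frac{13}{32}.
$$
Integrating over $[0,1]^2$ proves (7).

Multiply (7) by $w_k-w_l\ge0$ and sum over $l$. By Step 2, $E[\rho_i\pi_jD]\le e^{13/32}E[\rho_i\pi_j]$. So (6) gives $\partial_wH[\xi]\le\frac54e^{13/32}H[\xi]$. Since $\frac54e^{13/32}<1.88$, Lemma 4 applies. ∎

### Proof of Corollary 2

If $\bar x=\infty$, then $\gamma\ge0$, because $1/\lambda$ stays positive. Necessity now follows from Theorem 2.

Conversely, let $0<\lambda_\infty<\infty$. Then $1/\lambda$ is eventually bounded, so $\gamma=0$ and $\lambda'\to0$. The reversed hazard rate $\rho=\lambda(1-F)/F$ tends to zero, and
$$
-\rho'/\rho=-\lambda'/\lambda+\lambda+\rho\longrightarrow\lambda_\infty .
$$
Choose $x_0$ so that $-\rho'/\rho\in[0.9\lambda_\infty,1.1\lambda_\infty]$ on $[x_0,\infty)$. Keep $\rho$ on this half-line, and extend $\log\rho$ to the left by its tangent at $x_0$. Call the result $\tilde\rho$.

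The c.d.f. $\exp(-\int_x^\infty\tilde\rho)$ agrees with $F$ on $[x_0,\infty)$ and satisfies Assumption 1. Since $1.1/0.9<5/4$, Theorem 3 applies for every $J$. ∎

### Proof of Theorem 4

Let $\Phi$ be the c.d.f. of the maximal utility, and put $A(t)=\int_{-\infty}^t\Phi$. We use $g=\int(\mathbf 1\{t>0\}-\Phi)\,dt$. Shift each shock so that its upper endpoint is zero.

**The case $\gamma=-1$.** Here $\Phi(t)=\exp(-\sum_i\kappa_i(v_i-t)^+)$ with $\kappa_i>0$. Thus $q_i=\kappa_iA(v_i)$ and
$$
H[\xi]=\sum_{i<j}\min(\kappa_jq_i,\kappa_iq_j)\,(\xi_i-\xi_j)^2 .
$$
When $q$ is replaced by $tq$, every share, including $q_0$, is at least $t$ times its old value. Let $\hat H(q)$ be $H$ with row and column 0 removed. Then $\hat H(tq)\succeq t\hat H(q)\succ0$. Since $\nabla^2W=-\hat H^{-1}$, the Hessian of $W(q)-W(tq)$ is at most $-(1-t)\hat H(q)^{-1}$. This gives Property R.

**The case $\gamma=-1/2$.** Now $\Phi(t)=\exp(-\frac12\sum_i\kappa_i[(v_i-t)^+]^2)$. Put
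$$
\rho_i=\kappa_i(v_i-t)^+,\quad m_i=\kappa_i\mathbf 1\{t<v_i\},\quad R=\sum_i\rho_i,\quad m=\sum_im_i,\quad P_\xi=\sum_i\rho_i\xi_i .
$$
Then $\Phi'=R\Phi$ and $\rho_i'=-m_i$. Differentiating $g$ gives
$$
q_i=\int\Phi\rho_i,\qquad (H\xi)_i=\int\Phi\,(m_i\xi_i-\rho_iP_\xi). \tag{8}
$$
These expressions are continuously differentiable in $v$, so $g$ is $C^3$. The Gaussian decay of $\Phi$ at $-\infty$ justifies the differentiations and integrations by parts below.

*Step 1: A variational formula.* Let $\phi$ be bounded and $C^1$, with a derivative that grows at most linearly and vanishes for large $t$. Put $e_\phi=\phi'^2+\sum_im_i(\phi-\xi_i)^2$. Expanding both sides verifies that, almost everywhere,
$$
\Phi(\phi'+R\phi-P_\xi)^2=\Phi\Big(e_\phi-\sum_im_i\xi_i^2+P_\xi^2\Big)+(\Phi R\phi^2-2\Phi P_\xi\phi)' .
$$
Integrating and using (8), we get
$$
H[\xi]=\min_\phi\int\Phi\,e_\phi . \tag{9}
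$$
The minimum is attained at $\phi(t)=\Phi(t)^{-1}\int_{-\infty}^t\Phi P_\xi$. In particular, $H[\xi]>0$ for nonconstant $\xi$.

*Step 2: A monotone function.* Let $w$ satisfy (5), and define
$$
\omega(t)=\Phi(t)^{-1}\int_{-\infty}^t\Phi\,(1+P_w).
$$
This function is bounded on each left half-line, and
$$
\omega'+\sum_i\rho_i(\omega-w_i)=1. \tag{10}
$$
By (8) and integration by parts,
$$
\int\Phi\,m_i(\omega-w_i)=q_i-(Hw)_i=\mathbf 1\{i=0\}. \tag{11}
$$
We claim that $\omega'\ge0$. Differentiating (10) gives $(\Phi\omega')'=\Phi\sum_im_i(\omega-w_i)$. Together with (11), this shows that, for $t\notin\{v_0,\dots,v_J\}$,
$$
\Phi(t)\omega'(t)=\mathbf 1\{t>v_0\}+\sum_im_i(t)\int_{-\infty}^t\Phi\,(\omega-w_i).
$$
Put $Y=\Phi\omega'/A$ and $T(t)=A(t)\omega(t)-\int_{-\infty}^t\Phi\omega=\int_{-\infty}^tA\omega'$. The last two identities for $\Phi\omega'$ yield
$$
Y'=\frac\Phi{A^2}\,\big(mT-\mathbf 1\{t>v_0\}\big)\quad\text{almost everywhere}. \tag{12}
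$$
Suppose $(t_1,t_2)$ is a component of $\{Y<0\}$. Since $\omega'=1$ beyond $\max_iv_i$, we have $t_2<\infty$ and $Y(t_2)=0$.

There is a point $s\in(t_1,t_2)$ with $m(s)T(s)\le\mathbf 1\{s>v_0\}$. If $t_1=-\infty$, this holds because $T<0$ on the interval. Otherwise it follows from (12), because $Y$ falls from zero.

On $(s,t_2)$, the function $T$ decreases, $m$ is nonnegative and nonincreasing, and the indicator is nonnegative and nondecreasing. So the inequality persists there. By (12), $Y(t_2)\le Y(s)<0$, a contradiction.

Thus $\omega$ is nondecreasing. By (11), it follows that $\omega(v_i)\ge w_i$ for every $i$.

*Step 3: Moving the minimizer.* Let $\phi$ attain (9) at $v$. For $\tau\ge0$, let $H_\tau$ and $\Phi_\tau$ refer to $v+\tau w$, and put $\chi_\tau(t)=t+\tau\omega(t)$. By Step 2, $\chi_\tau'\ge1$ and $\chi_\tau(v_i)\ge v_i+\tau w_i$. Use $\phi\circ\chi_\tau^{-1}$ in (9) at $v+\tau w$ and change variables:
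$$
\begin{aligned}
H_\tau[\xi]&\le\int\Phi_\tau(\chi_\tau)\Big[\frac{\phi'^2}{\chi_\tau'}+\chi_\tau'\sum_i\kappa_i\mathbf 1\{\chi_\tau<v_i+\tau w_i\}(\phi-\xi_i)^2\Big]dt\\
&\le\int\Phi_\tau(\chi_\tau)\,\chi_\tau'\,e_\phi\,dt .
\end{aligned}
$$
Equality holds at $\tau=0$. By (10), the derivative of $\Phi_\tau(\chi_\tau)\chi_\tau'$ at $\tau=0$ is $\Phi$. Therefore $\partial_wH[\xi]\le H[\xi]$, and Lemma 4 applies. ∎

### Proof of Theorem 5

We expose the nonconcavity by a linear tilt, in the spirit of Crouzeix (1977), and use inventories to hold the other shares fixed.

*Step 1: Choosing the tilt.* For a set $S$ of products, an *$S$-slice* is a set of the form $\{q\in Q:q_i=\bar q_i\text{ for }i\notin S\}$. Choose $S$ minimal such that $r$ is not concave on some $S$-slice $Q'$. Fix $j\in S$. For $d\in\mathbb R^J$, put
$$
\Pi(q)=r(q)-d\cdot q,\qquad \mu_d(t)=\max\{\Pi(q):q\in Q',\ q_j=t\}.
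$$
By minimality, $r$ is concave on each fiber $Q'\cap\{q_j=t\}$. The biconjugate theorem, applied to each fiber, gives
$$
r(q)=\inf_d\,\{\mu_d(q_j)+d\cdot q\},\qquad q\in Q'.
$$
Hence some $\mu_d$ is not concave. After adjusting $d_j$, there are $t_1<t_2<t_3$ with $\mu_d(t_1)=\mu_d(t_3)>\mu_d(t_2)$.

Let $\mu^-$ and $\mu^+$ be the maxima of $\mu_d$ over $t\le t_2$ and over $t\ge t_2$. As $d_j$ increases, the positive gap $\mu^--\mu_d(t_2)$ does not decrease. The positive gap $\mu^+-\mu_d(t_2)$ varies continuously and, by compactness, tends to zero. We can therefore fix $d$ so that
$$
\mu^->\mu^+>\mu_d(t_2). \tag{13}
$$

*Step 2: The instance.* Let $h=2N$, where $N$ is large. For $i\notin S$, put $c_i=d_i+N$ and $x_i=\bar q_i$. For $i\in S$, put $c_i=d_i$. Set $x_j=t_2$, and $x_i=0$ for the other $i\in S$.

For given $q$, the unique best feasible $y$ is the coordinatewise maximum of $x$ and $q$. Add the constant $N\sum_{i\notin S}\bar q_i$ to $G$. Problem (2) then reduces to maximizing
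$$
\Pi(q)-N\sum_{i\notin S}|q_i-\bar q_i|-2N(t_2-q_j)^+\qquad\text{over } Q .
$$
As $N\to\infty$, the optimal value tends to $\mu^+$, and every limit of optimal share vectors maximizes $\Pi$ on $Q'\cap\{q_j\ge t_2\}$. By (13), such a limit has $q_j>t_2$. So for large $N$ the optimal value is below $\mu^-$, and every optimal decision has $y_i>x_i$ for all $i\in S$.

*Step 3: The conclusions.* Let $q^-\in Q'$ attain $\mu^-$. The decision $y=q=q^-$ earns $\mu^-$ and has $y_i=x_i$ for all $i\notin S$.

By Step 2, any not-to-order list $L$ must be disjoint from $S$. The decision $(q^-,q^-)$ then satisfies $y_L=x_L$ and earns more than the optimum of (2). This contradicts the definition of a list and proves (a).

Now lower $x_j$ to zero. An optimal decision of the old problem has $y_j>t_2$, so it remains a local maximum. The better decision $(q^-,q^-)$ has become feasible. This proves (b). ∎
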